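# Sharp Bounds on Hard Interventions in Bipartite Graphical Causal Models with Independent Scalar Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bipartite graphical causal model (BGCM), a hard intervention removes an equation and clamps a variable. The do-calculus of Mooij (2026) relates interventional distributions through invariances, and it can be silent when an intervention changes the causal ordering. We ask how much more can be said. We consider models with real-valued, fully observed endogenous variables and continuously differentiable equations, each with its own independent noise that includes an additive error with a density. For every graph, we show that the *square roots* of the interventional densities obey an exchange inequality. This bounds a two-target intervention from both sides in terms of observational and single-target data. For $k$ targets it gives an upper bound by a permanent, with constant $k^k/k!$. We construct uniquely solvable models showing that the exchange inequality and this constant are optimal for every $k$. In one family of examples, the two-target bounds remain almost attained at both ends when the results of all other hard interventions are fixed. Exact prediction can be exponentially more costly: on some acyclic graphs with $n$ variables, determining all hard interventions takes at least $\frac12\binom{n}{n/2}$ experiments, even if they are chosen adaptively.

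## 1 Introduction

A causal model should let us use experiments that we have done to reason about experiments that we have not. In a causal Bayesian network without latent confounders, this is achieved by a product rule. Each perfect intervention multiplies the observational density by a factor, and a joint intervention multiplies it by the product of these factors (Pearl, 2009).

Systems at equilibrium admit a richer family of interventions. In the BGCMs of Mooij (2026), which build on Simon (1953) and Blom et al. (2021), the intervention $\mathrm{do}(f:X_v=\xi_v)$ may pair any equation $f$ with any variable $v$. Mooij derives invariances across such interventions by graphical separation in a joint model. When the joint model is a single cluster, as for the overflowing bathtub in his Section 6, the method gives nothing. It is then unclear whether the method is too weak or the distributions are unrelated.

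A small example suggests an answer. Two pumps feed two outlets through a hidden valve, which is straight or crossed with equal probability. Controlling a given outlet with a given pump works half of the time. Applying the product rule to the two assignments of pumps to outlets, one would expect joint control to work with probability $\frac14+\frac14$. In fact it always works, and

$$1=\Big(\sqrt{\tfrac14}+\sqrt{\tfrac14}\Big)^2 .$$

We show that this example is extremal. The reason is that interventional densities are mixed volumes of convex bodies, with one body for each mechanism.

Our results concern scalar, differentiable equations with independent noise (Assumption 1). The contributions are:

1. We prove an *exchange inequality* between any two hard interventions, valid for every graph (Theorem 5). It bounds joint interventions in terms of single ones (Corollary 6 and Theorem 8).
2. We construct models showing that the exchange inequality, and the constant $k^k/k!$ in the resulting permanent bound, cannot be improved for any number $k$ of targets (Theorem 9).
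3. For two targets, we show that all positive density values strictly within the bounds occur at a point (Theorem 10). In an example, knowing every other hard intervention leaves almost the whole interval open (Theorem 11).
4. We show that, on every graph, the factor contributed by any possible cluster can be changed without changing any other such factor (Theorem 13). This gives exponential lower bounds on the number of experiments (Corollary 14).

## 2 Background

We recall what we need from Mooij (2026). Let $W$ index the endogenous variables and $F$ the equations, with $|W|=|F|=n$. The bipartite graph $G$ joins each $f\in F$ to the set $\mathrm{nb}(f)\subseteq W$ of its arguments. We leave the exogenous nodes out of $G$, and assume that $G$ has a perfect matching.

Given a perfect matching, group together the nodes that are matched to each other or lie on a common alternating cycle. The resulting *clusters* do not depend on the matching. They can be ordered so that the equations of a cluster involve only variables of that cluster and of earlier ones. Hence any matrix supported on $G$ is block triangular, with one diagonal block per cluster.

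For $T\subseteq F$ and $S\subseteq W$ with $|T|=|S|$, the hard intervention $\mathrm{do}(T:X_S=\xi_S)$ replaces the equations in $T$ by $X_v=\xi_v$, $v\in S$. The result does not depend on how $T$ is paired with $S$.

## 3 Densities under Hard Interventions

Throughout, "model" means a BGCM satisfying the following assumption.

**Assumption 1 (Independent scalar mechanisms).** Each $X_v$ takes values in an open interval, and each equation $f$ has the form

$$0=g_f(X_{\mathrm{nb}(f)},\Theta_f)-N_f ,$$

where:

1. $g_f$ is real-valued, measurable, and continuously differentiable in its first argument;
2. $\Theta_f$ takes values in a standard Borel space, and $N_f$ has a conditional Lebesgue density $q_f(\cdot\mid\Theta_f)$;
3. the exogenous variables $(\Theta_f,N_f)$, $f\in F$, are independent.

The unobserved variable $\Theta_f$ may change the shape of the mechanism arbitrarily. No linearity or monotonicity is assumed.

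**Definition 2 (Regimes).** A *regime* is a set $I\subseteq F\sqcup W$ of size $n$. It keeps the equations in $I\cap F$ and clamps the variables in $I\cap W$. It is *feasible* if the kept equations can be perfectly matched to the free variables $W\setminus I$. A model is *fully solvable* if every feasible regime has exactly one solution, for all clamped values and all exogenous values.

The observational regime is $F$, and $\mathrm{do}(T:X_S=\xi_S)$ belongs to the regime $(F\setminus T)\cup S$. Full solvability implies Mooij's clusterwise unique solvability in every feasible regime, because one may clamp everything outside a cluster. Our inequalities do not require full solvability, but the models in all our sharpness and lower-bound theorems have it.

Let $\mathbf 1_v$ denote a unit vector of $\mathbb R^W$. For a state $x$, define independent random row vectors

$$a_f(x)=q_f\big(g_f(x,\Theta_f)\mid\Theta_f\big)\,\nabla_x g_f(x,\Theta_f)\quad(f\in F),\qquad a_v(x)=\mathbf 1_v\quad(v\in W),$$

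and put

$$p_I(x)=\mathbb E\,\big|\det\big(a_e(x)\big)_{e\in I}\big|. \tag{1}$$

**Proposition 3.** Let $I$ be a regime, and clamp $X_S$ at $x_S$, where $S=I\cap W$. The expected number of solutions in a Borel set $B$ is $\int_B p_I(x)\,dx_{W\setminus S}$. In particular, if there is almost surely exactly one solution, then $p_I(x_S,\cdot)$ is its density. If $I$ is infeasible, then $p_I=0$.

*Proof.* Condition on all $\Theta_f$. Let $\gamma$ map the free variables to $(g_f)_{f\in I\cap F}$, and let $q$ be the joint conditional density of the corresponding errors. The area formula (Evans and Gariepy, 1992, Section 3.3) gives

$$\int \#\big(B\cap\gamma^{-1}(y)\big)\,q(y)\,dy=\int_B (q\circ\gamma)\,|\det D\gamma|\,dx_{W\setminus S}.$$

The integrand on the right is $|\det(a_e(x))_{e\in I}|$. Now take expectations. Without a perfect matching, every term of the determinant vanishes. ∎

We write $p=p_F$ and $p_{T:S}=p_{(F\setminus T)\cup S}$. Where $0<p(x)<\infty$, we put $r_{T:S}=p_{T:S}/p$. All densities in a formula are evaluated at the same state $x$, whose clamped coordinates are the intervention values.

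Let $\varphi(t)=e^{-\pi t^2}$, the Gaussian density with $\varphi(0)=1$. A *switching linear model* has equations $b_f(\Theta_f)\cdot X=N_f$ on $\mathbb R^W$, where $\Theta_f$ takes finitely many values and $N_f\sim\varphi$ is independent of $\Theta_f$.

**Example 4 (The coupler).** The graph $G_4$ has variables $X_1,\dots,X_4$. Two source equations $f_1$ and $f_2$ involve only $X_3$ and only $X_4$, respectively. Two coupling equations $h_1,h_2$ involve all four variables. We are interested in six regimes, which we label by the pair of variables left for $h_1,h_2$ to determine.

| density | $p$ | $p_{f_1:1}$ | $p_{f_2:2}$ | $p_{f_1:2}$ | $p_{f_2:1}$ | $p_{f_1f_2:12}$ |
|---|---|---|---|---|---|---|
| value at $x=0$ | $m_{12}$ | $m_{23}$ | $m_{14}$ | $m_{13}$ | $m_{24}$ | $m_{34}$ |

Suppose the sources are $X_3=N_{f_1}$ and $X_4=N_{f_2}$, with error density $\varphi$. With $a=a_{h_1}(0)$ and $a'=a_{h_2}(0)$, formula (1) becomes

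$$m_{ij}=\mathbb E\,|a_ia'_j-a_ja'_i|. \tag{2}$$

## 4 The Exchange Inequality

### 4.1 Two Arbitrary Regimes

Write $I-e+s$ for $(I\setminus\{e\})\cup\{s\}$. We use the convention $0\cdot\infty=0$.

**Theorem 5 (Exchange inequality).** Suppose that Assumption 1 holds. For all regimes $I,J$, every $e\in I\setminus J$ and every state $x$,

$$\sqrt{p_I\,p_J}\;\le\;\sum_{s\in J\setminus I}\sqrt{p_{I-e+s}\;p_{J-s+e}}. \tag{3}$$

The proof is in Appendix A. If the $\Theta_f$ are constant, the Grassmann–Plücker relations give (3) even without the square roots. Theorem 9 below shows that hidden variation in the mechanisms makes the square roots necessary.

**Corollary 6 (Two targets).** Under Assumption 1, let $f\ne f'$ and $v\ne w$. Wherever the six densities are finite,

$$\Big(\sqrt{p_{f:v}\,p_{f':w}}-\sqrt{p_{f:w}\,p_{f':v}}\Big)^2\;\le\; p\;p_{ff':vw}\;\le\;\Big(\sqrt{p_{f:v}\,p_{f':w}}+\sqrt{p_{f:w}\,p_{f':v}}\Big)^2. \tag{4}$$

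*Proof.* The six regimes consist of $F\setminus\{f,f'\}$ together with two elements of $\{f,f',v,w\}$. They form three complementary pairs. Applying (3) to each pair shows that the three numbers $\sqrt{p_Ip_J}$ satisfy all triangle inequalities, which is (4). ∎

If $\mathrm{do}(f:X_w)$ is infeasible, the two bounds coincide and we recover the product rule $r_{ff':vw}=r_{f:v}\,r_{f':w}$.

The inequality also has a form that does not depend on coordinates. Draw each clamped value independently from a fixed density $\nu_v$. Let $\mathbb P_I$ be the resulting law of $X$, with $\mathbb P_I=0$ for infeasible $I$. Let $\rho(\mathbb P,\mathbb Q)=\int\sqrt{d\mathbb P\,d\mathbb Q}$ be the Hellinger affinity.

**Corollary 7.** In a fully solvable model, for $I,J,e$ as in Theorem 5,

$$\rho(\mathbb P_I,\mathbb P_J)\le\sum_{s\in J\setminus I}\rho(\mathbb P_{I-e+s},\mathbb P_{J-s+e}).$$

*Proof.* The density of $\mathbb P_I$ is $p_I\prod_{v\in I\cap W}\nu_v$. Every pair of regimes in (3) has the same multiset of clamped variables. Multiply (3) by the common factor and integrate. ∎

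### 4.2 Many Targets

**Theorem 8 (Permanent bound).** Under Assumption 1, let $|T|=|S|=k$. Let $x$ be a state with $0<p(x)<\infty$ at which all $p_{f:v}$ with $f\in T$, $v\in S$ are finite. For every $z\in(0,\infty)^S$,

$$r_{T:S}\;\le\;\frac{\prod_{f\in T}\sum_{v\in S}z_v\,r_{f:v}}{\prod_{v\in S}z_v}. \tag{5}$$

Consequently,

$$r_{T:S}\;\le\;\frac{k^k}{k!}\;\operatorname{per}\big(r_{f:v}\big)_{f\in T,\,v\in S}. \tag{6}$$

The proof is also in Appendix A. For perfect interventions on an acyclic structural causal model, the matrix $(r_{f:v})$ is triangular, and the product rule says that $r_{T:S}$ equals its permanent. General hard interventions can therefore exceed this prediction by at most $k^k/k!\sim e^k/\sqrt{2\pi k}$, whatever the size of the system.

## 5 Sharpness

### 5.1 Any Number of Targets

**Theorem 9.** Let $k\ge2$ and let $(t_1,\dots,t_k)$ be a positive probability vector. There are a graph with $n=k^2$, sets $T=\{f_1,\dots,f_k\}$ and $S=\{v_1,\dots,v_k\}$, and fully solvable switching linear models $\mathcal M_\eta$ on this graph, such that the following hold as $\eta\downarrow0$.

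1. In (3) with $I=F$, $J=(F\setminus T)\cup S$ and $e=f_1$, the ratio of the two sides tends to $1$, locally uniformly in $x$. The same holds in (5) with $z=(1,\dots,1)$.
2. At $x=0$, the term $s=v_i$ of (3), divided by the left side, tends to $t_i$.
3. If $t$ is uniform, then $r_{T:S}/\operatorname{per}(r_{f:v})\to k^k/k!$ at $x=0$.

Thus (3) is tight whatever the relative sizes of its terms. In particular, no exponent larger than $\frac12$ can replace the square root. The construction (Appendix B) is a network of the hidden valves from the introduction.

### 5.2 Two Targets

For two targets, (4) describes the attainable values at a point, apart from boundary cases.

**Theorem 10.** Let six positive numbers satisfy (4) strictly. There is a fully solvable switching linear model on $G_4$ whose six densities take exactly these values at $x=0$.

One might hope to narrow (4) by using the densities at other states, or by running further experiments. In general this does not help.

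**Theorem 11.** For every $\delta\in(0,\frac12)$ there are fully solvable models $\mathcal M^\tau$, $\tau\in[\delta,1-\delta]$, on $G_4$, with smooth equations and continuous densities, such that:

1. for every regime $I$ other than $\mathrm{do}(f_1f_2:X_1,X_2)$, the function $p_I$ does not depend on $\tau$;
2. at $x=0$, the bounds (4) read $0\le p_{f_1f_2:12}\le2$, and the true value is $2\tau$.

Theorems 10 and 11 are proved in Appendices B and C, respectively.

### 5.3 The Role of the Assumptions

**Example 12 (Coupler: violations).** Use the sources of Example 4.

*Shared noise.* Let $h_1,h_2$ read the same fair coin. On heads they set $(X_1,X_2)$ equal to their errors, and on tails they do so for $(X_3,X_4)$. The errors have density $\varphi$. Formula (2) remains valid and gives $m_{12}=m_{34}=\frac12$, while the other four values vanish.

*Vector-valued variables.* Run two independent couplers, and regard each pair of corresponding variables or equations as one node. Let the coupling functions be $(x_1-x_3,\;x_2-x_4)$ in the first copy and $(x_1-x_4,\;x_2-x_3)$ in the second. The densities multiply, so $m_{12}=m_{34}=1$ and the other four values vanish.

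Both systems violate (4). They still do after the small perturbation of Lemma 17, which makes them fully solvable. Hence (3) is not a consequence of unique solvability alone.

## 6 A Lower Bound for Exact Prediction

A *block* $K=(F_K,W_K)$ is a pair of nonempty sets of equations and variables whose induced subgraph has a perfect matching and is a single cluster. The *blocks of a feasible regime* are the clusters of the subgraph on its kept equations and free variables. Each block $K$ is the only block of the regime $F_K\cup(W\setminus W_K)$, whose density we denote by $p_K$. Block triangularity and independence turn (1) into

$$p_I=\prod_{K\text{ a block of }I}p_K. \tag{7}$$

Two regimes with a common block therefore have a common factor. This is the kind of invariance that a do-calculus exploits. However, no factor is determined by the others.

**Theorem 13.** For every graph $G$ and every block $K$, there are two fully solvable models on $G$ whose densities differ in a feasible regime $I$ if and only if $K$ is a block of $I$. Both have smooth equations, and positive continuous densities in all feasible regimes. Apart from the additive errors, their only randomness is one fair coin in one equation.

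The proof is in Appendix C. In the next statement, an *experiment* reveals the entire function $p_J$ of one feasible regime $J$, for all clamped values. Observation counts as an experiment.

**Corollary 14.** Consider the fully solvable models on a known graph $G$ that have positive continuous densities in all feasible regimes.

1. A set of experiments determines the density of a feasible regime $I$ throughout this class if and only if every block of $I$ is a block of one of the experiments.
2. If $G$ is complete bipartite, a fixed set of experiments that determines all regimes has at least $\binom{2n}{n}-1$ members. An adaptive strategy needs at least $\frac12\binom{2n}{n}$ experiments in the worst case.
3. For even $n$, there is a graph with an acyclic observational causal ordering for which the corresponding lower bounds are $\binom{n}{n/2}-1$ and $\frac12\binom{n}{n/2}$.

*Proof.* (1) Necessity is Theorem 13. For sufficiency, order the blocks of an experiment $J$ causally. Each $p_K$ integrates to one over $x_{W_K}$ and does not depend on later blocks. By (7), it is the conditional density of $X_{W_K}$ given the earlier blocks. Positivity of $p_J$ then determines $p_K$ almost everywhere, and continuity determines it everywhere.

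(2) Every regime other than $W$ has exactly one block, and these blocks are distinct. This gives the first bound. By Lemma 19, for any equation $h$ there is a single model on which every block containing $h$ must be examined. Half of all regimes keep $h$.

(3) Let $n=2\ell$, with variables $v_1,\dots,v_\ell,w_1,\dots,w_\ell$. Let $f_i$ involve only $v_i$, and let $h_i$ involve $w_i$ and all $v_j$. Any nonempty set of $h$'s, together with equally many $v$'s, is a block. There are $\binom{2\ell}{\ell}-1$ such blocks, and $\frac12\binom{2\ell}{\ell}$ of them contain $h_1$. A regime has at most one of them, since two disjoint ones would be joined by an alternating cycle. Now argue as in (2). ∎

In part 3, the observational density alone determines every perfect intervention in Pearl's sense. The exponential cost comes entirely from the freedom to choose which equation is replaced.

## 7 Discussion and Related Work

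The intervention notion is due to Blom et al. (2021), and the framework and its calculus are due to Mooij (2026). Those works derive independences and invariances. Inequalities between interventional distributions of acyclic models with latent variables were studied by Kang and Tian (2006). Unseen joint interventions have been predicted under linearity (Hyttinen et al., 2012), under additive Gaussian noise in acyclic models (Saengkyongam and Silva, 2020), and under a postulated factorization across regimes (Bravo-Hermsdorff et al., 2023). We know of no earlier nonparametric bounds for interventions that re-pair equations and variables.

Our tools come from geometry, and we claim no new inequality for mixed volumes. The link between random determinants and zonoids goes back to Vitale (1991); see also Breiding et al. (2022). Mathis and Stecconi (2022) express the density of solutions of independent random equations as a mixed volume, and Proposition 3 is an elementary case of their Kac–Rice formula. They also derive an Alexandrov–Fenchel inequality for such densities. It involves independent duplicates of an equation, which hard interventions do not provide.

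For mixed volumes, the triangle inequalities behind Corollary 6 follow from the Alexandrov–Fenchel inequality; see Huang et al. (2025). They show that these inequalities characterize the six projection areas of a four-dimensional convex body. Theorem 10 is the causal counterpart of their result. It uses the same normalization and the same three splittings of four points, and adds full solvability.

The longer relations (3) say that $\sqrt{p_I}$ satisfies the strong Grassmann–Plücker relations over the triangle hyperfield, in the sense of Baker and Bowler (2019). We obtain them from the reverse Khovanskii–Teissier inequality (Lehmann and Xiao, 2017; Jiang and Li, 2023), in the case that goes back to Siu. Huh et al. (2026) have since generalized that inequality. Shuffling by independent random swaps, which we use in Theorem 9, was studied by Angel and Holroyd (2018).

Our results have limits. The inequalities concern joint densities of all endogenous variables, and we make no claim for their marginals. Noiseless equations are not covered. Theorems 10 and 11 concern values at a point, and do not describe all attainable density functions. For $k\ge3$, we do not claim that (5) is attained for every matrix $(r_{f:v})$.

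## 8 Conclusion

With independent scalar mechanisms, hard interventions constrain one another even when they share no cluster. The constraint is an exchange inequality between square roots of densities, and it is sharp for every number of targets. Exact prediction throughout the model class requires every cluster of the target regime to have appeared in some experiment, which can take exponentially many experiments. Two questions remain open: a full description of the attainable densities for three or more targets, and bounds in the presence of latent endogenous variables.

---

# Supplementary Material

## A Proofs of the Inequalities

We first state an inequality for mixed volumes, then transfer it to random determinants, and finally specialize it in two ways.

The mixed volume $\mathrm{MV}$ of $d$ polytopes in $\mathbb R^d$ is continuous, symmetric, and multilinear under Minkowski sums. We normalize it so that $\mathrm{MV}([0,u_1],\dots,[0,u_d])=|\det(u_1,\dots,u_d)|$. We write $A[j]$ for $j$ copies of $A$.

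We use the following published result (Jiang and Li, 2023, Theorem 3.5 with $k=1$). If $A,B,D_1,\dots,D_{j-1}$ are nef divisors on an irreducible complex projective variety of dimension $j\ge2$, then

$$(A^j)\,(B\cdot D_1\cdots D_{j-1})\le j\,(A^{j-1}\cdot B)\,(A\cdot D_1\cdots D_{j-1}). \tag{8}$$

**Lemma 15.** Let $1\le j\le d$. Let $A,B$ be polytopes in $\mathbb R^d$, and let $\mathcal C$ and $\mathcal D$ be lists of $d-j$ and $j-1$ polytopes. Then

$$\mathrm{MV}(\mathcal C,A[j])\;\mathrm{MV}(\mathcal C,B,\mathcal D)\le j\;\mathrm{MV}(\mathcal C,A[j-1],B)\;\mathrm{MV}(\mathcal C,A,\mathcal D).$$

*Proof.* For $j=1$ the two sides are equal, so let $j\ge2$. By continuity and homogeneity we may assume that all polytopes are lattice polytopes. Take a projective toric variety whose fan refines all their normal fans. The polytopes define nef divisors on it, whose intersection numbers are the mixed volumes (Fulton, 1993, Section 5.4).

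Add a small positive rational multiple $\varepsilon$ of an ample divisor to each divisor in $\mathcal C$, and rescale to make it very ample. By Bertini's theorem, general members of these linear systems meet in an irreducible variety of dimension $j$. Apply (8) on that variety, cancel the scale factors, and let $\varepsilon\to0$. ∎

**Lemma 16.** Let $(a_e)$ be a finite family of independent integrable random vectors in $\mathbb R^n$. For an index set $I$ of size $n$, put $m(I)=\mathbb E|\det(a_e)_{e\in I}|$. Suppose $I=C\sqcup D\sqcup\{e\}$ with $|D|=j-1$. Let $S$ be an index set disjoint from $I$, let $z\in(0,\infty)^S$, and write $z^R=\prod_{s\in R}z_s$. Then

$$m(I)\sum_{R\in\binom Sj}z^R\,m(C\cup R)\;\le\;\Big(\sum_{s\in S}z_s\,m(I-e+s)\Big)\sum_{R\in\binom S{j-1}}z^R\,m(C\cup R\cup\{e\}). \tag{9}$$

*Proof.* Approximate each $a_i$ in $L^1$ by a finitely valued function of $a_i$. By multilinearity, Hadamard's inequality and independence, all values of $m$ converge. So assume that every $a_i$ takes finitely many values.

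For such a vector $a$, define the polytope $Z(a)=\sum_u\mathbb P(a=u)\,[0,u]$. By multilinearity, the mixed volume of the polytopes of independent vectors equals their expected absolute determinant.

We add one coordinate for each $s\in S$, so that $s$ can be represented by a segment. In $\mathbb R^n\times\mathbb R^S$, put

$$Z_i=Z\big((a_i,0)\big)\ \ (i\in I),\qquad \tilde Z_s=Z\big((a_s,\mathbf 1_s)\big),\quad L_s=[0,(0,\mathbf 1_s)]\ \ (s\in S).$$

For $H\subseteq I$ and $R\subseteq S$ with $|H|+|R|=n$, we claim that

$$\mathrm{MV}\big((\tilde Z_s)_{s\in S},(Z_i)_{i\in H},(L_s)_{s\in R}\big)=m(H\cup R).$$

In the underlying determinant, subtract the row $(0,\mathbf 1_s)$ from the row $(a_s,\mathbf 1_s)$ for each $s\in R$. Each new column then has a single nonzero entry, equal to $1$. Expanding along these columns leaves $\pm\det(a_i)_{i\in H\cup R}$, which proves the claim.

Let $A=\sum_s z_sL_s$. A mixed volume with a repeated segment vanishes, so for $|H|=n-\ell$,

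$$\mathrm{MV}\big((\tilde Z_s)_{s\in S},(Z_i)_{i\in H},A[\ell]\big)=\ell!\sum_{R\in\binom S\ell}z^R\,m(H\cup R).$$

Apply Lemma 15 with $B=Z_e$, with $\mathcal D=(Z_i)_{i\in D}$, and with $\mathcal C$ consisting of all $\tilde Z_s$ and the $Z_i$ for $i\in C$. Both sides carry the factor $j!$, and cancelling it gives (9). ∎

**Proof of Theorem 5.** Fix $x$. First suppose that all $a_e(x)$ are integrable. Apply Lemma 16 with $C=I\cap J$, $S=J\setminus I$ and $j=|S|$. Put $\alpha_s=p_{I-e+s}$ and $\beta_s=p_{J-s+e}$. Dividing (9) by $z^S$ gives

$$p_Ip_J\le\Big(\sum_s z_s\alpha_s\Big)\Big(\sum_s\beta_s/z_s\Big).$$

With $z_s=\sqrt{(\beta_s+\varepsilon)/(\alpha_s+\varepsilon)}$, each factor on the right is at most $\sum_s\sqrt{(\alpha_s+\varepsilon)(\beta_s+\varepsilon)}$. Letting $\varepsilon\downarrow0$ gives (3).

In general, replace $a_e$ by $0$ on the event $\|a_e\|>c$. As $c\to\infty$, every expected absolute determinant increases to its untruncated value. Sums, products and square roots commute with increasing limits in $[0,\infty]$, so (3) persists. ∎

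**Proof of Theorem 8.** Assume first that all $a_e(x)$ are integrable. Enumerate $T=\{f_1,\dots,f_k\}$, and put

$$T_j=\{f_1,\dots,f_j\},\qquad \Sigma_j=\sum_{R\in\binom Sj}z^R\,p_{T_j:R}.$$

Lemma 16 with $I=F$, $C=F\setminus T_j$, $D=T_{j-1}$ and $e=f_j$ gives

$$p\,\Sigma_j\le\Sigma_{j-1}\sum_{v\in S}z_v\,p_{f_j:v}.$$

Since $\Sigma_1=\sum_vz_vp_{f_1:v}$ and $\Sigma_k=z^Sp_{T:S}$, induction yields

$$p^{k-1}\,z^S\,p_{T:S}\le\prod_{f\in T}\sum_{v\in S}z_v\,p_{f:v}.$$

Truncation removes the integrability assumption as before. Dividing by $p^kz^S$ gives (5).

The van der Waerden bound, in the form given by Gurvits (2008), states that every nonnegative $k\times k$ matrix $(r_{fv})$ satisfies

$$\operatorname{per}(r_{fv})\ge\frac{k!}{k^k}\,\inf_{z>0}\frac{\prod_f\sum_vz_vr_{fv}}{\prod_vz_v}.$$

Together with (5), this gives (6). ∎

## B Switching Linear Constructions

We may compute with singular models, because they can be perturbed to solvable ones.

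**Lemma 17.** Every switching linear model $\mathcal M_0$ on $G$ belongs to a family $\mathcal M_\eta$ of such models on $G$ that are fully solvable for all small $\eta>0$, and whose functions $p_I(x)$ are jointly continuous in $(x,\eta)$.

*Proof.* Let $\Gamma$ have algebraically independent entries on the edges of $G$ and zeros elsewhere. Replace each row $b_f(\Theta_f)$ by $b_f(\Theta_f)+\eta\Gamma_f$. Fix a feasible regime and a value of $\Theta$. The determinant is a polynomial in $\eta$ whose leading coefficient is a minor of $\Gamma$. This minor is nonzero because the regime has a perfect matching. There are finitely many such polynomials, so none vanishes for small $\eta>0$. Continuity is clear from (1). ∎

**Proof of Theorem 9.** We construct $\mathcal M_0$ and show that it gives exact equality.

*The model.* Start $k$ wires with variables $Y_1,\dots,Y_k$ and source equations $f_i:Y_i=N_{f_i}$. A *valve* takes the current variables $Y,Y'$ of two wires and continues the wires with new variables $Z,Z'$. It has its own random sign $\sigma$ and the two equations

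$$\tfrac12(Z+Z'-Y-Y')=N,\qquad Z-Z'-\sigma(Y-Y')=N'.$$

The sign enters only one equation, so Assumption 1 holds. The Jacobian with respect to $(Z,Z')$ has absolute determinant $1$. Up to additive noise, $(Z,Z')$ equals $(Y,Y')$ if $\sigma=1$ and $(Y',Y)$ if $\sigma=-1$.

Let $v_i$ be the last variable on wire $i$. The signs determine a bijection $\pi:T\to S$, which records where each source is routed.

*The network.* A *cascade* is a sequence of valves on the wires $(1,2),(2,3),\dots,(k-1,k)$, where valve $i$ crosses with probability

$$\frac{t_{i+1}+\dots+t_k}{t_i+\dots+t_k}.$$

It routes wire $1$ to wire $i$ with probability $t_i$. Our network first permutes the wires $2,\dots,k$ uniformly and then applies the cascade. If $t$ is uniform, the resulting permutation is uniform. By induction on $k$, the first stage can therefore be built from $\binom{k-1}2$ valves. In total there are $\binom k2$ valves and $k^2$ equations.

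*The densities.* Let $T'\subseteq T$ and $S'\subseteq S$ have equal size. In the Jacobian of the regime $(F\setminus T')\cup S'$, eliminate the valve outputs using the valve equations. This preserves the absolute determinant. The remaining rows are unit vectors in the source variables: one for each source in $T\setminus T'$, and one for each source in $\pi^{-1}(S')$. So the absolute determinant is $1$ if $\pi(T')=S'$, and $0$ otherwise.

Let $Q_x$ be the law of the signs, reweighted by $\prod_{f\notin T}\varphi(g_f(x,\Theta_f))$ and normalized. Then (1) gives

$$r_{T':S'}(x)=\frac{Q_x\big(\pi(T')=S'\big)}{\prod_{f_i\in T'}\varphi(y_i)}. \tag{10}$$

The events $\pi(f_1)=v$ and $\pi(T\setminus\{f_1\})=S\setminus\{v\}$ coincide. Hence

$$\sqrt{r_{f_1:v}\;r_{T\setminus\{f_1\}:S\setminus\{v\}}}=Q_x\big(\pi(f_1)=v\big)\,\sqrt{r_{T:S}}.$$

Summing over $v$ gives equality in (3) at every $x$. Also $\sum_vr_{f_i:v}=1/\varphi(y_i)$, which gives equality in (5) at every $x$.

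At $x=0$, all weights equal $1$, so $Q_0$ is the original law of the signs and $Q_0(\pi(f_1)=v_i)=t_i$. If $t$ is uniform, then $r_{f:v}(0)=1/k$ and $r_{T:S}(0)=1$, while the permanent equals $k!/k^k$.

All denominators in the three assertions are positive for $\mathcal M_0$. Lemma 17 now completes the proof. ∎

**Proof of Theorem 10.** Label the six numbers $m_{ij}$ as in Example 4. For $\{i,j,k,l\}=\{1,2,3,4\}$, put

$$d_{ij}=\sqrt{m_{ij}m_{kl}},\qquad \lambda_i=\Big(\frac{m_{ij}m_{ik}m_{il}}{m_{jk}m_{jl}m_{kl}}\Big)^{1/4}.$$

Then $m_{ij}=\lambda_i\lambda_jd_{ij}$ and $d_{ij}=d_{kl}$. By hypothesis, $d_{12},d_{13},d_{14}$ satisfy the strict triangle inequalities.

Use the sources of Example 4. Give $h_1$ the row $(\lambda_i)_i$ and $h_2$ the row $(\lambda_i\theta_i)_i$, where $\theta$ is a finitely valued random vector whose coordinates are always nonzero and distinct. All $1\times1$ and $2\times2$ minors of these two rows are nonzero, so the model is fully solvable. By (2), its six densities at $0$ are $\lambda_i\lambda_j\,\mathbb E|\theta_i-\theta_j|$.

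It remains to show that $d$ lies in the set $\mathcal K\subseteq\mathbb R^6$ of all vectors $(\mathbb E|\theta_i-\theta_j|)_{i<j}$ obtained in this way. This set is convex and closed under positive scaling. Its closure contains each cut vector $c_A$, whose $ij$ entry is $1$ if $A$ separates $i$ from $j$, and $0$ otherwise.

The strict triangle inequalities say that $d$ is a combination of $c_{12},c_{13},c_{14}$ with positive coefficients. Since

$$c_{12}+c_{13}+c_{14}=c_1+c_2+c_3+c_4,$$

it is also a combination of all seven cut vectors with positive coefficients. These vectors span $\mathbb R^6$, because $c_i+c_j-c_{ij}$ is twice the unit vector of the pair $ij$. Thus $d$ lies in the interior of the closure of $\mathcal K$. A convex subset of $\mathbb R^6$ contains the interior of its closure, so $d\in\mathcal K$. ∎

## C Changing One Block at a Time

Let $\Phi$ be the distribution function of $\varphi$. Fix an equation $h$, rows $b_f$ for $f\ne h$, and two rows $b^+,b^-$ for $h$, all supported on $G$. Suppose that every feasible regime has a nonzero determinant with either choice of row $h$.

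For a smooth compactly supported function $\psi$ of $x_{\mathrm{nb}(h)}$, define a model $\mathcal M[\psi]$ by

$$b_f\cdot X=N_f\quad(f\ne h),\qquad g^\sigma(X):=\Phi(b^\sigma\cdot X)+\sigma\psi(X)=N_h .$$

Here $\sigma$ is a fair sign, $N_h$ takes values in $(0,1)$ and is uniform, and the other errors have density $\varphi$. All are independent.

For a feasible regime $I\ni h$, let $d_I$ be the vector of cofactors of row $h$. Thus the determinant of the regime is $u\cdot d_I$ when row $h$ equals $u$. We call $\psi$ *admissible* if

$$\big(\nabla g^\sigma(x)\cdot d_I\big)\,\big(b^\sigma\cdot d_I\big)>0$$

for all such $I$, both signs $\sigma$, and all $x$. By compactness of the support, every sufficiently small multiple of a given $\psi$ is admissible.

**Lemma 18.** If $\psi$ is admissible, then $\mathcal M[\psi]$ is fully solvable and has positive continuous densities in all feasible regimes. If moreover $\psi\ne0$, then the densities of $\mathcal M[\psi]$ and $\mathcal M[0]$ differ in a feasible regime $I$ exactly when $h\in I$ and the numbers $b^+\cdot d_I$ and $b^-\cdot d_I$ have opposite signs.

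*Proof.* Feasible regimes without $h$ are nonsingular linear systems that do not involve $\psi$.

Let $I\ni h$ be feasible. The other $n-1$ constraints define a line with direction $d_I$. By admissibility, $g^\sigma$ is strictly monotone along every such line. Since $b^\sigma\cdot d_I\ne0$, the line leaves the support of $\psi$ in both directions, and $g^\sigma$ has limits $0$ and $1$ at its ends. So $g^\sigma$ takes values in $(0,1)$, and it attains each such value exactly once on the line. This proves full solvability.

Let $s_\sigma$ be the sign of $b^\sigma\cdot d_I$, and put $w(x)=\prod_{f\in(I\cap F)\setminus\{h\}}\varphi(b_f\cdot x)$. By (1),

$$p_I(x)=w(x)\Big[\frac12\sum_{\sigma}\varphi(b^\sigma\cdot x)\,|b^\sigma\cdot d_I|+\frac{s_+-s_-}{2}\,\nabla\psi(x)\cdot d_I\Big].$$

This is continuous, and it is positive by admissibility. If $s_+=s_-$, it does not involve $\psi$. If $s_+\ne s_-$, it agrees with the density for $\psi=0$ only if $\psi$ is constant along all lines with direction $d_I$. These lines leave the support, so that would force $\psi=0$. ∎

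**Proof of Theorem 11.** Take $h=h_2$ and

$$b_{f_1}=\mathbf 1_3,\qquad b_{f_2}=\mathbf 1_4,\qquad b_{h_1}=(1,1,1,1),\qquad b^\sigma=(1,\,3,\,2+\sigma\delta,\,2-\sigma\delta).$$

With row $u$ for $h_2$, each feasible regime containing $h_2$ has determinant $\pm u_i$ or $\pm(u_i-u_j)$. The other feasible regimes have determinant $\pm1$. So $\psi$ is admissible if $u=\nabla g^\sigma(x)$ always satisfies

$$0<u_1<\min(u_3,u_4),\qquad \max(u_3,u_4)<u_2,\qquad \sigma(u_3-u_4)>0. \tag{11}$$

Only $u_3-u_4$ changes sign with $\sigma$. It occurs only when $h_1,h_2$ determine $X_3,X_4$. Then $X_1,X_2$ must be clamped, so the regime is $\mathrm{do}(f_1f_2:X_1,X_2)$. Part 1 will therefore follow from Lemma 18.

Choose a smooth compactly supported $\chi:\mathbb R^4\to[0,1]$ with $\chi(0)=1$, such that $\varphi(b^\pm\cdot x)\ge1-\delta/2$ on its support. For $\eta>0$, put

$$\psi(x)=(\tau-\delta)\,\eta\,\chi(x)\,\tanh\big((x_3-x_4)/\eta\big).$$

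Outside the support of $\chi$, (11) holds because $u$ is a positive multiple of $b^\sigma$. On the support, write $c=\varphi(b^\sigma\cdot x)$. Uniformly in $x$ and $\tau$,

$$\nabla g^\sigma=c\,(1,\,3,\,2+\sigma\kappa,\,2-\sigma\kappa)+O(\eta),\qquad \kappa=\delta+\frac{(\tau-\delta)\,\chi(x)\tanh'\big((x_3-x_4)/\eta\big)}{c}.$$

Here

$$\delta\le\kappa\le\delta+\frac{1-2\delta}{1-\delta/2}\le1-\frac\delta2 .$$

Hence (11) holds for small $\eta$, and we set $\mathcal M^\tau=\mathcal M[\psi]$.

At $x=0$, the $O(\eta)$ term vanishes, $c=1$ and $\kappa=\tau$. Formula (2) gives

$$m_{12}=2,\qquad m_{13}=m_{14}=m_{23}=m_{24}=1,\qquad m_{34}=2\tau .$$

So (4) reads $0\le2m_{34}\le4$, which proves part 2. ∎

**Proof of Theorem 13.** Put a distinct indeterminate on each edge of $G$. For a block $L$, let $\Delta_L$ be the determinant of the corresponding square matrix. This matrix is fully indecomposable, so $\Delta_L$ is an irreducible polynomial by a theorem of Frobenius (Brualdi and Ryser, 1991, Section 9.2). Every edge of $L$ lies in a perfect matching of $L$, so its indeterminate occurs in $\Delta_L$. Distinct blocks therefore have non-proportional determinants.

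Choose an edge $(h,v)$ of $K$, with indeterminate $y$. For each block $L$, write $\Delta_L=yP_L+Q_L$, where $P_L,Q_L$ do not involve $y$. Then $P_K\ne0$. For $L\ne K$, we claim that

$$P_KQ_L-P_LQ_K=P_K\Delta_L-P_L\Delta_K\ne0 .$$

Otherwise the irreducible polynomial $\Delta_K$ would divide $P_K$ or $\Delta_L$. The first is impossible by degree, and the second by non-proportionality.

Assign algebraically independent real numbers to all edges, and then reset the entry $y$ to $-Q_K/P_K$. The resulting matrix has rows $b_f$ for which

$$\Delta_K=0,\qquad P_K\ne0,\qquad \Delta_L=\frac{P_KQ_L-P_LQ_K}{P_K}\ne0\quad(L\ne K).$$

Put $b^\pm=b_h\pm\varepsilon\mathbf 1_v$ with $\varepsilon>0$ small. Then $\Delta_K=\pm\varepsilon P_K$, while every other $\Delta_L$ keeps its sign.

Up to a fixed sign, the determinant of a feasible regime is the product of the determinants of its blocks. It is therefore nonzero for both rows, and it changes sign exactly when $K$ is a block of the regime. By Lemma 18, the models $\mathcal M[0]$ and $\mathcal M[\psi]$, for any admissible $\psi\ne0$, have the required properties. ∎

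**Lemma 19.** For each equation $h$, there is a model $\mathcal M$ in the class of Corollary 14 with the following property. For every block $K$ containing $h$, some model in the class differs from $\mathcal M$ in exactly those feasible regimes that have $K$ as a block. Hence any adaptive strategy that determines all regimes must, when run on $\mathcal M$, include each such $K$ as a block of some experiment.

*Proof.* Carry out the preceding construction for every block $K$ containing $h$. Always start from the same algebraically independent numbers, and always choose an edge at $h$. The resulting pairs $\mathcal M_K[0],\mathcal M_K[\psi_K]$ share all equations other than $h$.

Define $\mathcal M$ by letting $\Theta_h=(K,\sigma)$ be uniform and using equation $h$ of $\mathcal M_K[0]$. This model is fully solvable, and its densities are the averages of those of the $\mathcal M_K[0]$. Replacing the single component $\mathcal M_K[0]$ by $\mathcal M_K[\psi_K]$ changes exactly the stated regimes. A strategy that avoids those regimes receives the same answers from both models, although their functions $p_K$ differ. ∎
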